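# The price of unknown autocovariance in mean vector testing for high dimensional dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing the mean of a $p$-dimensional, $M$-dependent stationary Gaussian process from $n$ observations, when the spectral matrix is unknown but lies below a known envelope. We compare the minimax squared Euclidean separation with the one available when the spectral matrix is known. The ratio is bounded for independent observations and is never of larger order than $\sqrt p$. We show that one lag of dependence can raise it to $\sqrt p$, up to logarithms, for every $n\ge 2+\log p$. For envelopes diagonalized by a fixed linear map, with $n\geq 20M$ and $M=O(n^{2/3})$, the largest ratio is $\min\{\sqrt p,(1+\sqrt2)^{2M}\}$ up to factors polynomial in $M$. The lower bounds come from an explicit, ill-conditioned moving average. The upper bound comes from a doubling inequality for Christoffel functions with the best possible exponential constant.

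*MSC subject classifications:* Primary 62H15; secondary 62M10, 62C20, 42C05.

*Keywords:* High dimension, dependent data, mean vector testing, minimax lower bound, Christoffel function.

## 1. Introduction

Measurements on thousands of variables are often recorded in sequence and filtered before analysis, so that neighbouring observations are correlated. The correlation is rarely known. A test for the mean must then separate a shift from the effect of the correlation, and in high dimension small errors in doing so accumulate over the variables.

Let $X_1,\dots,X_n$ be $p$-dimensional observations with mean $\mu$, and consider
$$H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\ne0. \tag{1}$$
For independent observations with covariance $\Sigma$, tests based on the Euclidean norm were given in [3, 5]. In the Gaussian case the smallest detectable value of $\mu'\mu$ has order $\sqrt{\operatorname{tr}\Sigma^2}/n$, and under a mild sample size condition this is attained without knowing $\Sigma$ [4]. It can be smaller than the estimation error $\operatorname{tr}\Sigma/n$ by a factor $\sqrt p$.

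Ayyala, Park and Roy [2] extended the norm test to $M$-dependent stationary Gaussian observations. They subtract from $\overline X_n'\overline X_n$ an exactly unbiased estimator of $n^{-1}\operatorname{tr}\Omega_n$, where $\Omega_n=n\operatorname{Cov}(\overline X_n)$. Under $p=O(n)$, $M=O(n^{1/8})$ and further conditions, revised in [6], the local power is
$$\Phi\Big(-z_\alpha+n\mu'\mu\big/\sqrt{2\operatorname{tr}\Omega_n^2}\Big). \tag{2}$$
The same norm test would have this power if the autocovariances were known. Other dependence conditions have since been handled by self-normalization [16], band-excluded U-statistics [17] and linear process methods [8].

Formula (2) refers to the sample mean. With known autocovariances one would use the best linear unbiased estimator (BLUE), whose variance can be of smaller order [1, 7, 15]. The natural target for an improvement of [2] is therefore to replace $\Omega_n/n$ by the covariance of the BLUE.

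The closest lower bound we know is due to Liu, Gao and Samworth [9]. For change points under temporal dependence, they approximate a Gaussian location mixture by a centered Gaussian law with another covariance. We borrow this idea. Their class allows correlation at all lags. In the model of [2] with $M\le n-2$, by contrast, $\mu'\mu$ has an exactly unbiased estimator, so the mixture cannot be matched exactly.

In this paper we determine how close any test can come to that target, in the worst case and up to logarithmic or polynomial factors. One lag of dependence can remove essentially the whole gain of testing over estimation. When the envelope decouples into scalar series, the loss grows by the factor $(1+\sqrt2)^2\approx5.83$ per lag until it reaches $\sqrt p$. To our knowledge neither phenomenon has been established before.

Section 2 describes the model and the example, and Section 3 states the main results. The two sample problem is treated in Section 4. Proofs are in the Appendix.

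## 2. One Sample case

Let $\mathcal S_M$ be the set of spectral matrices $F(\theta)=\sum_{|h|\le M}\Gamma(h)e^{ih\theta}$ of real $p$-dimensional $M$-dependent stationary Gaussian processes. An *envelope* is an $F_0\in\mathcal S_M$ that is positive definite at every frequency. It fixes the noise level through the class
$$\mathcal C(F_0)=\{F\in\mathcal S_M:\ F(\theta)\preceq F_0(\theta)\text{ for all }\theta\}.$$
For a class $\mathcal C$, let $r(\mathcal C)$ be the infimum of all $r>0$ for which some randomized test satisfies
$$\sup_{F\in\mathcal C}P_{0,F}(\text{reject})+\sup_{F\in\mathcal C,\ \mu'\mu\ge r}P_{\mu,F}(\text{accept})\le\tfrac12 .$$
The *price of unknown autocovariance* is
$$\mathcal R(F_0)=r(\mathcal C(F_0))\big/\,r(\{F_0\})\ \ge 1 .$$
Adding independent noise shows that $r(\{F\})\le r(\{F_0\})$ for $F\in\mathcal C(F_0)$. Both terms are thus worst cases over the same class. They differ only in whether the test is told $F$.

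Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Frobenius norm, and
$$\kappa=(1+\sqrt2)^2,\qquad N=n+M,\qquad m=\lfloor (n-M)/2\rfloor .$$
Let $V_k$ be the covariance, under $F_0$, of the BLUE of $\mu$ from $k$ consecutive observations. The following bounds are standard; compare [4].

**Proposition 2.1.** *For every envelope:*

(i) $\tfrac12\|V_n\|\le r(\{F_0\})\le C\|V_n\|$;

(ii) $r(\mathcal C(F_0))\le C\operatorname{tr}V_n$;

(iii) $r(\mathcal C(F_0))\le C\|V_m\|$, *provided $m\ge1$.*

**Proof:** See Appendix. ∎

Hence $\mathcal R(F_0)\le C\sqrt p$ always, and $\mathcal R(F_0)\le C$ when $M=0$ and $n\ge2$.

We now construct the example. Let $\lambda$ be normalized arc length on the unit circle $\mathbb T$. For an even real function $f$, let $T_n(f)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Let $J$ be the $n\times n$ matrix of ones. For a scalar spectral density $f$, the variance of the BLUE is the Christoffel function
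$$v_n(f)=\min\Big\{\int|\varphi|^2f\,d\lambda:\ \varphi\text{ a real polynomial},\ \deg\varphi<n,\ \varphi(1)=1\Big\}.$$
For $M=2K$, put $\theta_j=\pi j/N$, $x=\sin^2(\theta/2)$ and $x_j=\sin^2(\theta_j/2)$. Define
$$Q_0=\prod_{i=1}^K\Big(1-\frac{x}{x_{2i}}\Big),\qquad Q_i=\frac{Q_0}{1-x/x_{2i}}\quad(1\le i\le K),\qquad f=\sum_{i=0}^KQ_i^2 . \tag{3}$$

**Proposition 2.2.** *Let $M\ge2$ be even and $n\ge M$. Then $f$ in (3) is a positive trigonometric polynomial of degree $M$, and there is an even real trigonometric polynomial $g$ of degree at most $M$ such that*

(a) $v_n(f)\le (M+1)/N$;

(b) $|g|\le 2NM^4f$;

(c) $\big\|T_n(f)^{-1/2}\,(J-T_n(g))\,T_n(f)^{-1/2}\big\|\le 30M^3N\kappa^{-M}$.

**Proof:** See Appendix. ∎

A random mean adds a multiple of $J$ to the covariance. Part (c) says that, against the noise $f$, a change in the autocovariances up to lag $M$ imitates this with an exponentially small error, however large $n$ is. Part (b) keeps the altered spectrum nonnegative.

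The proposition already limits the bias correction of [2]. Suppose $A$ is symmetric and $\sum_{t,s}A_{ts}X_t'X_s$ is unbiased for $\mu'\mu$ over $\mathcal S_M$. Then $\operatorname{tr}\{A(J-T_n(g))\}=1$. By (c) and the Cauchy–Schwarz inequality, its null standard deviation under $fI_p$ is at least $\sqrt{2p}\,\kappa^M/(30M^3N)$. For the squared norm of the BLUE it is at most $\sqrt{2p}\,(M+1)/N$. The next section treats all tests.

## 3. Asymptotic properties of the price

The theorems of this section hold for finite $n$, $p$ and $M$. We begin with arbitrary envelopes.

**Theorem 3.1.** *If $M\ge1$, $p\ge2$ and $n\ge2+\log p$, then*
$$\frac{c\sqrt p}{(2+\log p)^{11/2}}\ \le\ \sup_{F_0}\mathcal R(F_0)\ \le\ C\sqrt p .$$
*The lower bound uses only 1-dependent processes.*

**Proof:** See Appendix. ∎

For the envelope in the lower bound, $r(\mathcal C(F_0))$ is within logarithms of the estimation error $\operatorname{tr}V_n$. The construction uses lagged dependence between different variables.

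To isolate the effect of $M$, call $F_0$ *diagonalizable* if $F_0=B\operatorname{diag}(f_1,\dots,f_p)B'$ for a constant invertible real matrix $B$. This includes every separable envelope $f(\theta)\Sigma$. Members of $\mathcal C(F_0)$ need not be diagonalizable. Let $\mathcal R_{\rm diag}$ be the supremum of $\mathcal R(F_0)$ over diagonalizable envelopes.

**Theorem 3.2.** *Let $M\ge1$, $n\ge20M$ and $M_*=\min\{M,\,2+\log p\}$. Then*
$$cM_*^{-5}\min\{\sqrt p,\ \kappa^M\}\ \le\ \mathcal R_{\rm diag}\ \le\ C\min\big\{\sqrt p,\ M^5e^{30M^3/n^2}\kappa^M\big\}.$$
*The lower bound uses only noise with independent, identically distributed coordinates.*

**Proof:** See Appendix. ∎

The factor $e^{30M^3/n^2}$ is bounded when $M=O(n^{2/3})$, which contains the range of [2]. The upper bound rests on the following inequality, which limits what the BLUE can gain when the sample is doubled.

**Theorem 3.3.** *Let $M\geq1$ and $n\ge20M$. Every positive even trigonometric polynomial $f$ of degree at most $M$ satisfies*
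$$v_m(f)\le CM^5e^{30M^3/n^2}\kappa^M\,v_n(f).$$
*For even $M$, the density (3) satisfies $v_m(f)\ge cM^{-5}\kappa^Mv_n(f)$.*

**Proof:** See Appendix. ∎

The asymptotic results in [1, 7, 15] concern a fixed density, and the estimates for doubling weights in [10] depend on the doubling constant. Theorem 3.3 is uniform over all densities of a given degree. The obvious candidate for the worst case, $M$ times differenced white noise, is not extremal: for it $v_m/v_n\to2\cdot4^M$ as $n\to\infty$ [1].

**Corollary 3.1.** *Let $p\to\infty$ and $1\le M=o(n)$. Then $\mathcal R_{\rm diag}$ is bounded if and only if $M$ is bounded. If also $M/\log p\to\gamma\in[0,\infty]$, then*
$$\frac{\log\mathcal R_{\rm diag}}{\log p}\longrightarrow\min\Big\{\frac12,\ 2\gamma\log(1+\sqrt2)\Big\}.$$

**Proof:** Apply Theorem 3.2. We have $M^3/n^2=o(M)$ and $\log M_*=o(\log p)$, and $\log M=o(\log p)$ when $\gamma<\infty$. ∎

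The exponent reaches its maximum at $\gamma=1/\{4\log(1+\sqrt2)\}\approx0.284$.

These results do not contradict (2), which concerns $\Omega_n$ under a trace condition. They show that $\Omega_n$ cannot be replaced by $nV_n$, uniformly over the model, by any test. This is so even when $p=n$ and $M=1$.

## 4. Two Sample Case

Suppose two independent samples of size $n$ have means $\mu^{(1)},\mu^{(2)}$ and possibly different spectral matrices in $\mathcal C$. Define $r_2(\mathcal C)$ as before, for testing $\mu^{(1)}=\mu^{(2)}$, with $\mu^{(1)}-\mu^{(2)}$ in place of $\mu$.

**Theorem 4.1.** *Theorems 3.1 and 3.2 and Corollary 3.1 hold, under the same assumptions, for the ratio $r_2(\mathcal C(F_0))/r_2(\{F_0\})$.*

**Proof:** Both classes are convex. Applying a one sample test to $(X_t^{(1)}-X_t^{(2)})/\sqrt2$ therefore gives $r_2\le2r$. Simulating a second sample with mean zero and spectrum $F_0$ gives $r\le r_2$. ∎

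## 5. Conclusion

Not knowing the covariance costs a bounded factor for independent observations, and nearly $\sqrt p$ in the worst case after one lag. For diagonalizable envelopes the worst cost grows exponentially in $M$, with base exactly $(1+\sqrt2)^2$, until it saturates.

The examples must be ill-conditioned. If $\Sigma\preceq F_0(\theta)\preceq a\Sigma$ for all $\theta$, then Proposition 2.1 gives $\mathcal R(F_0)\le Can/m$. The tests in our upper bounds use the envelope, and the lower bounds hold even though it is known. We have not determined the exact powers of $M$ and $\log p$.

## Appendix

### A.1. Proof of Proposition 2.1

Let $\hat\mu$ be the BLUE computed under $F_0$. Under every $F\in\mathcal C(F_0)$ it is unbiased and Gaussian, with covariance at most $V_n$.

(i) Under $F_0$, the statistic $\hat\mu'\hat\mu-\operatorname{tr}V_n$ has mean $\mu'\mu$ and variance at most $2\|V_n\|^2+4\mu'\mu\|V_n\|$. Chebyshev's inequality gives the upper bound.

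For the lower bound, note that $\hat\mu$ is sufficient. In an eigenbasis of $V_n$, with eigenvalues $\nu_i$, take $\mu_i=\pm\nu_i(2\|V_n\|)^{-1/2}$ with independent uniform signs. Then $\mu'\mu=\|V_n\|/2$. The $\chi^2$ divergence of the mixture from the null is $\prod_i\cosh(\mu_i^2/\nu_i)-1\le e^{1/8}-1$, so their total variation distance is below $1/2$.

(ii) Reject when $\hat\mu'\hat\mu>4\operatorname{tr}V_n$. By Markov's inequality, both errors are at most $1/4$ if $\mu'\mu>16\operatorname{tr}V_n$.

(iii) Compute the BLUEs $\hat\mu_1,\hat\mu_2$ under $F_0$ from the first and the last $m$ observations. They are independent. So $\hat\mu_1'\hat\mu_2$ has mean $\mu'\mu$ and variance at most $\|V_m\|^2+2\mu'\mu\|V_m\|$, and Chebyshev's inequality applies. ∎

### A.2. Proof of Proposition 2.2

Since $\theta_M\le\pi/2$, we have $0<x_1<\dots<x_M$. The $Q_i$ have no common zero, so $f>0$.

**Part (a).** Write $D_N(z)=N^{-1}\sum_{t<N}z^t$ and $z=e^{i\theta}$. The polynomial $z^KQ_0$ has degree $M$, and its zeros are the $N$th roots of unity $e^{\pm2\pi ij/N}$, $1\le j\le K$. Hence
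$$\varphi=D_N/(z^KQ_0) \tag{4}$$
is a real polynomial of degree $n-1$ with $\varphi(1)=1$. Clearly $\int|\varphi Q_0|^2d\lambda=1/N$.

For $i\ge1$, the function $|\varphi Q_i|=|D_N/(1-x/x_{2i})|$ is the modulus of a polynomial of degree less than $N$. Its mean square therefore equals its mean square over the $N$th roots of unity. At those points it equals $1$ at $\theta=0$, equals $\{2\cos(\theta_{2i}/2)\}^{-1}\le2^{-1/2}$ at $\pm\theta_{2i}$ by l'Hôpital's rule, and vanishes elsewhere. Thus $\int|\varphi Q_i|^2d\lambda\le2/N$. Summing gives $\int|\varphi|^2f\,d\lambda\le(M+1)/N$.

**Part (b).** Define
$$S=\prod_{i=1}^K(1-x/x_{2i-1}),\qquad Z=Q_0S,\qquad Z_j=\frac{Z}{1-x/x_j}\quad(1\le j\le M).$$
The zeros of $S$ and $Q_0$ interlace, so partial fractions give
$$S=A\Big(Q_0-\sum_{i=1}^Ka_iQ_i\Big),\qquad a_i>0,\qquad A=\prod_{i=1}^K\frac{x_{2i}}{x_{2i-1}}\le\frac{x_M}{x_1}\le M^2 .$$
Setting $x=0$ shows that $\sum a_i<1$. Hence $|S|\le2M^2\sqrt f$. For odd $j$, comparison of residues gives
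$$\frac{S}{1-x/x_j}=-A\sum_{i=1}^K\frac{a_iQ_i}{1-x_{2i}/x_j}.$$
For $l\ne j$,
$$|x_j-x_l|=\Big|\sin\frac{\theta_j-\theta_l}2\Big|\sin\frac{\theta_j+\theta_l}2\ge\sin\frac{\theta_1}2\sin\frac{\theta_j}2\ge \frac{x_j}M .$$
So $|S/(1-x/x_j)|\le M^3\sqrt f$ for odd $j$. Since $Z_{2i}=Q_iS$, we conclude that
$$|Z|\le2M^2f,\qquad |Z_j|\le M^3f\quad(1\le j\le M). \tag{5}$$

Let $\mathrm{Ch}_M$ be the Chebyshev polynomial of the first kind, and put $q(\vartheta)=1+\mathrm{Ch}_M(1-2\sin\vartheta)$. This trigonometric polynomial is nonnegative, is at most $2$ on $[0,\pi]$, and is at least $\kappa^M/2$ at $-\pi/2$. Its complex Fourier coefficients are bounded in modulus by its mean $\bar q$. Therefore $\bar q\ge\kappa^M/(4M+2)$, and
$$q(\vartheta)/\bar q=1+\sum_{j=1}^M(\alpha_j\cos j\vartheta+\beta_j\sin j\vartheta),\qquad|\beta_j|\le2 .$$
Define
$$g=-\sum_{j=1}^M\beta_j\cot(\theta_j/2)\,Z_j .$$
Part (b) follows from (5) and $\cot(\theta_j/2)\le2N/\pi$.

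**Part (c).** For $h\in\mathbb Z$ let
$$y(h)=q(\pi|h|/N)/\bar q=1+\sum_j\alpha_j\cos(\theta_jh)+\sum_j\beta_j\sin(\theta_j|h|).$$
Then $0\le y(h)\le10M\kappa^{-M}$ for $|h|\le N$. Convolution with the Fourier coefficients of $1-x/x_j$ is the operator
$$y\mapsto\frac{y(h+1)+y(h-1)-2\cos\theta_j\,y(h)}{2-2\cos\theta_j}.$$
It fixes constants, annihilates $\cos(\theta_jh)$, and sends $\sin(\theta_j|h|)$ to $\cot(\theta_j/2)\mathbf 1_{\{h=0\}}$. Applying all $M$ of these commuting operators gives
$$(\hat Z*y)(h)=1-\hat g(h)\qquad\text{for all }h,$$
where hats denote Fourier coefficients. For $|h|<n$, the left side involves only $y(h')$ with $|h'|<N$. Consequently
$$J-T_n(g)=T_n(Zs),\qquad s(\theta)=\sum_{|h|<N}y(h)e^{ih\theta}.$$

By the Fejér–Riesz theorem, $f=|P|^2$ for a real polynomial $P$ of degree $M$. Let $\mathsf P$ be the $N\times n$ matrix of multiplication by $P$. Then $T_n(f)=\mathsf P'\mathsf P$ and $T_n(Zs)=\mathsf P'T_N(Zs/f)\mathsf P$. The matrix $\mathsf PT_n(f)^{-1/2}$ has orthonormal columns, so the norm in (c) is at most
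$$\|T_N(Zs/f)\|\le\sqrt N\,\|Zs/f\|_{L^2(\lambda)}\le\sqrt N\cdot2M^2\cdot\sqrt{2N}\cdot10M\kappa^{-M}.$$
This proves (c). ∎

### A.3. Proof of Theorem 3.1

We first turn Proposition 2.2 into a bound for all tests.

**Lemma A.1.** *In the setting of Proposition 2.2, let $\mathcal C$ consist of all $f_1I_p\in\mathcal S_M$ with $f_1$ scalar and $f/4\le f_1\le f$. Then*
$$r(\mathcal C)\ge \frac{c\sqrt p\,\min\{\sqrt p,\kappa^M\}}{NM^4}.$$

**Proof:** Put $\delta=\min\{1,\kappa^M/\sqrt p\}/(480NM^4)$. Under the null use the spectrum $(f/2+\delta g)I_p$, which lies in $\mathcal C$ by (b). Under the alternative use $(f/2)I_p$ and draw $\mu\sim\mathcal N(0,\delta I_p)$. In each case the $p$ coordinate series are independent and centered Gaussian, with respective covariances
$$\Sigma_0=\tfrac12T_n(f)+\delta T_n(g)\succeq\tfrac14T_n(f),\qquad\Sigma_1=\tfrac12T_n(f)+\delta J .$$
By (c), the eigenvalues $e_i$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum e_i^2\le1/(16p)$. The Kullback–Leibler divergence is therefore
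$$\frac p2\sum_i\{e_i-\log(1+e_i)\}\le\frac p2\sum_ie_i^2\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. Chernoff's bound gives $P(\mu'\mu<\delta p/100)\le(e/100)^{p/2}<1/5$. At separation $\delta p/100$, the two errors of any test thus sum to at least $1-1/8-1/5>1/2$. ∎

The upper bound of the theorem follows from Proposition 2.1. For the lower bound, let $b$ be the even integer with $\log p<b\le2+\log p$, and let $d=\lfloor p/b\rfloor\ge p/(2b)$. Take $f$ from (3) with sample size $nb$ and order $b$, and put $N'=(n+1)b$.

**The envelope.** Given a scalar series $(y_s)$ with spectrum $f$, set $Y_t=(y_{(t-1)b+1},\dots,y_{tb})'$. This vector series is 1-dependent. Let
$$\Pi=\mathbf 1\mathbf 1'/b,\qquad W=\Pi+\eta(I_b-\Pi),\qquad\eta>0 .$$
Form $X_t$ by stacking $d$ independent copies of $WY_t$ and $p-db$ independent white noises of variance $\eta^2$. Let $F_0$ be its spectral matrix. It is positive definite because $\min f>0$ and $W$ is invertible.

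**Unknown autocovariance.** Replace $f$ by a density $f_1\le f$ of degree at most $b$. The new spectral matrix lies in $\mathcal C(F_0)$, because adding independent series with spectrum $f-f_1$ restores $F_0$. If the $d$ scalar series have means $\nu_1,\dots,\nu_d$, then $\mu'\mu=b\sum\nu_j^2$. Every test based on $X$ gives a randomized test based on the scalar series. Since $\kappa^b\ge\sqrt d$, Lemma A.1 yields
$$r(\mathcal C(F_0))\ge c\,d/(N'b^3)\qquad\text{for every }\eta>0. \tag{6}$$

**Known autocovariance.** Let $\varphi=\sum_s\varphi_sz^{s-1}$ be the polynomial (4) for these parameters. It vanishes at all $N'$th roots of unity except $e^{2\pi ij/N'}$, $|j|\le b/2$. Since $n+1>b/2$, it vanishes at every $b$th root of unity other than $1$. Its coefficients therefore sum to $1/b$ over each residue class modulo $b$.

Let one block of $X_t$ have an arbitrary mean $\mu_0\in\mathbb R^b$. Recover $(y_s)$ from it by applying $W^{-1}$. By the preceding property,
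$$\Big(\sum_s\varphi_sy_s\Big)\mathbf 1+\eta(I_b-\Pi)\overline Y_n$$
is unbiased for $\mu_0$. Use this estimator in each block, and sample means in the remaining coordinates.

As $\eta\to0$, the covariance of the resulting estimator tends to a block diagonal matrix. Its nonzero blocks are $d$ copies of $v\mathbf 1\mathbf 1'$, with $v\le(b+1)/N'$. By the Gauss–Markov theorem, $\|V_n\|\le2\sqrt d\,b(b+1)/N'$ for small $\eta$. Together with (6) and Proposition 2.1(i), this gives
$$\mathcal R(F_0)\ge c\sqrt d\,b^{-5}\ge c\sqrt p\,b^{-11/2}.\qquad∎$$

### A.4. Proof of Theorem 3.3

We use three classical facts. The Riesz measure $\Delta y$ is normalized so that $\Delta\log^+|z|=\lambda$ in $\mathbb C$.

* **(F1)** [12, Theorem I.1.3]. Let $Q$ be real and continuous on $\mathbb T$. A unique probability measure $\sigma_0$ on $\mathbb T$ minimizes $\iint\log|z-\xi|^{-1}d\sigma_0d\sigma_0+2\int Q\,d\sigma_0$, and it has finite energy. For some constant $c_0$, the function $\int\log|z-\xi|^{-1}d\sigma_0(\xi)+Q(z)-c_0$ is nonnegative on $\mathbb T$ outside a set of zero capacity and nonpositive on $\operatorname{supp}\sigma_0$.
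* **(F2)** [11, Theorem 3.1.3]. The logarithmic potential of a finite measure with compact support is continuous on $\mathbb C$ if its restriction to the support is continuous.
* **(F3)** The Poisson–Jensen formula [11, Theorem 4.5.1]. Let $y\not\equiv-\infty$ be subharmonic near the closure of a bounded regular domain. Then $y(z)$ equals the integral of $y$ against harmonic measure at $z$, minus the integral against $\Delta y$ of the Green function with pole $z$.

The constant $1+\sqrt2$ comes from the next lemma. Its proof reduces a union of arcs to one arc by a measure preserving map. This is the device associated with the Stein–Weiss theorem on the conjugate function of an indicator [14].

**Lemma A.2.** *Let $N\ge2L\ge4M>0$. Let $\rho$ be a positive measure on $\mathbb T$ with mass $M$ and bounded density, and let $E\subset\mathbb T$ be compact and nonempty. Suppose that:*

1. *$\psi\ge0$ is continuous on the Riemann sphere, satisfies $\psi(\bar z)=\psi(z)$, vanishes on $E$, is real analytic along $\mathbb T\setminus E$, and has $\Delta\psi=L\lambda-\rho$ off $E$;*
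2. *$u$ is continuous from the sphere to $[-\infty,0]$ and has $\Delta u\ge\rho-N\lambda$.*

*Then*
$$u(1)+\psi(1)\le M\log(1+\sqrt2)+\frac{(N-2L)M}{L}+\frac{4M^3}{3L^2}.$$

**Proof:** We may assume $\psi(1)>0$. Choose $\varepsilon\in(0,\psi(1))$ outside the countable set of critical values of $\psi$ along $\mathbb T\setminus E$. Then
$$\mathcal O=\{\zeta\in\mathbb T:\psi(\zeta)>\varepsilon\}$$
is a finite union of open arcs $(a_j,b_j)$ whose endpoints are all distinct. It is symmetric under conjugation and contains $1$. Let $\mathcal D$ be the complement of $\mathbb T\setminus\mathcal O$ in the sphere.

*Step 1: a test function.* In the unit disc define
$$H_{\mathcal O}(z)=\exp\Big(i\pi\int_{\mathcal O}\frac{\xi+z}{\xi-z}\,d\lambda(\xi)\Big)=e^{-i\pi\lambda(\mathcal O)}\prod_j\frac{b_j-z}{a_j-z}.$$
Its argument is $\pi$ times the harmonic measure of $\mathcal O$. So it maps the disc into the upper half plane, $\mathcal O$ into $(-\infty,0)$, and $\mathbb T\setminus\mathcal O$ into $[0,\infty]$. Also $H_{\mathcal O}(0)=e^{i\pi\lambda(\mathcal O)}$, and $H_{\mathcal O}(1)=-1$ by symmetry.

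Let $\mathcal O_0$ be the arc centered at $1$ with the same length as $\mathcal O$. Then $H_{\mathcal O_0}$ is a Möbius map, and $\mathcal B=H_{\mathcal O_0}^{-1}\circ H_{\mathcal O}$ is a finite Blaschke product with
$$\mathcal B(0)=0,\qquad\mathcal B(1)=1,\qquad\mathcal B^{-1}(\mathcal O_0)=\mathcal O .$$
It preserves $\lambda$, since $\int\mathcal B^jd\lambda=0$ for all $j\ge1$.

Let $G_0$ be the Green function of the complement of $\mathbb T\setminus\mathcal O_0$, with pole at $1$. Put $a=\tan(\pi\lambda(\mathcal O)/2)$. The Möbius map $e^{i\theta}\mapsto a\cot(\theta/2)$ sends $\mathbb T\setminus\mathcal O_0$ to $[-1,1]$ and $1$ to $\infty$. Hence $\cosh G_0(e^{i\theta})=a|\cot(\theta/2)|$ on $\mathcal O_0$.

Set $G=G_0\circ\mathcal B$. It vanishes on $\mathbb T\setminus\mathcal O$ and is positive on $\mathcal D$. It is harmonic there except at the preimages $z_1=1,z_2,\dots,z_q$ of $1$. These are logarithmic poles of unit mass, because $\mathcal B'\ne0$ on $\mathbb T$. Since $\mathcal B$ preserves $\lambda$,
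$$\lambda\{G>s\}=\frac2\pi\arctan\frac a{\cosh s},\qquad s\ge0. \tag{7}$$

*Step 2: comparison on a level curve.* Put $\psi_\varepsilon=(\psi-\varepsilon)_+$ and $w=(u+\psi-\varepsilon)_+$. Both are continuous, and $0\le w\le\psi_\varepsilon$. On $\mathcal D$,
$$\Delta\psi_\varepsilon\ge L\lambda-\rho,\qquad\Delta w\ge-(N-L)\lambda. \tag{8}$$
The first inequality holds because $\psi_\varepsilon=\psi-\varepsilon$ near $\mathcal O$ and $\psi_\varepsilon$ is subharmonic off $\mathbb T$. For the second, $w+(N-L)\log^+|z|$ is a maximum of two subharmonic functions on $\mathcal D\setminus\{\infty\}$, and $w$ is subharmonic near $\infty$. In particular, $w$ and $\psi_\varepsilon$ are differences of continuous subharmonic functions on $\mathcal D$.

For $s>0$, the set $\{G>s\}$ has closure in $\mathcal D$, and is bounded after a Möbius change of variable. Its components are regular, with barrier $G-s$. On this set, $G-s$ is the sum of the Green functions with poles $z_j$. Let $\omega_s$ be the sum of the corresponding harmonic measures. It has mass $q$ and lies on $\{G=s\}$. By (F3), for $y=w$ or $y=\psi_\varepsilon$,
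$$\sum_jy(z_j)=\int y\,d\omega_s-\int(G-s)_+\,d\Delta y. \tag{9}$$

Apply (9) to $\psi_\varepsilon$ at levels $s<t$, subtract, and use (8). As $s\downarrow0$ we have $\int\psi_\varepsilon\,d\omega_s\to0$, because $\psi_\varepsilon$ is continuous and vanishes on $\partial\mathcal D$. This gives, for every $t>0$,
$$0\le\int\psi_\varepsilon\,d\omega_t\le\int\min(G,t)\,d(\rho-L\lambda)\le tM-L\int\min(G,t)\,d\lambda. \tag{10}$$
Dividing by $t$ and letting $t\downarrow0$ shows that $\lambda(\mathcal O)\le M/L\le1/2$. Hence $a\le2M/L$.

Now apply (9) to $w$ at level $t$. By $0\le w\le\psi_\varepsilon$, (8) and (10),
$$w(1)\le tM-L\int_0^t\lambda\{G>s\}\,ds+(N-L)\int_t^\infty\lambda\{G>s\}\,ds .$$

*Step 3: choice of level.* Take $t=\log(1+\sqrt2)$. Then $\sinh t=1$, so
$$\int_0^t\frac{ds}{\cosh s}=\int_t^\infty\frac{ds}{\cosh s}=\frac\pi4 .$$
Using (7) and $y-y^3/3\le\arctan y\le y$, we obtain
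$$u(1)+\psi(1)-\varepsilon\le w(1)\le tM+\frac{(N-2L)a}2+\frac{La^3}6 .$$
Insert $a\le2M/L$ and let $\varepsilon\downarrow0$. ∎

We turn to the theorem. Put
$$\ell=\lfloor n/(20M)\rfloor,\qquad k=\lfloor(m-3\ell)/2\rfloor,\qquad L=2k+M .$$
Since $m\ge0.45n$ and $1\le\ell\le n/20$,
$$n/\ell\le40M,\qquad k\ge2,\qquad L\ge0.3n,\qquad0\le N-2L\le6\ell+3\le9\ell. \tag{11}$$

**The equilibrium potential.** For a measure $\nu$ on $\mathbb T$, let
$$U_\nu(z)=\int\log|z-\xi|\,d\nu(\xi)-\nu(\mathbb T)\log^+|z| .$$
Then $U_\nu(1/\bar z)=U_\nu(z)$, and $\Delta U_\nu=\nu-\nu(\mathbb T)\lambda$ on the sphere.

Write $f=|P|^2$ with a real polynomial $P(z)=P(0)\prod_{j=1}^M(1-\bar c_jz)$, where $|c_j|<1$. Let $\rho$ be the sum of the Poisson measures at the points $c_j$. Then $\log|P|=\log|P(0)|+U_\rho$ on the closed disc.

Apply (F1) with $Q=-U_\rho/(2k)$. Put $\sigma=2k\sigma_0$ and $E=\operatorname{supp}\sigma$. The measure $\sigma$ has no atoms, and is symmetric by uniqueness. For a suitable constant,
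$$\psi=\text{const}-U_\sigma-U_\rho$$
is nonnegative almost everywhere on $\mathbb T$ and nonpositive on $E$.

In the disc, $\psi$ is the Poisson integral of its boundary values, so $\psi\geq0$ there. It has radial limit $\psi(\zeta)$ at every $\zeta\in\mathbb T$, by semicontinuity and $|t\zeta-\xi|^2\ge t|\zeta-\xi|^2$. Hence $\psi\ge0$ everywhere and $\psi=0$ on $E$. By (F2), $\psi$ is continuous. It is real analytic along $\mathbb T\setminus E$, so it satisfies the first hypothesis of Lemma A.2.

**A lower bound for $v_n$.** Let $\varphi$ attain $v_n(f)$, and set
$$u(z)=\log|\varphi(z)|-(n-1)\log^+|z|+U_\rho(z)+\log|P(0)|-\log\max_{\mathbb T}|P\varphi| .$$
This function is subharmonic off $\mathbb T$ and nonpositive on $\mathbb T$, hence nonpositive everywhere. Also $\Delta u\ge\rho-N\lambda$.

Since $\deg(P\varphi)<N$, the Cauchy–Schwarz inequality gives $\max_{\mathbb T}|P\varphi|^2\le Nv_n(f)$. Thus $e^{2u(1)}\ge|P(1)|^2/(Nv_n(f))$. Lemma A.2 and (11) now give
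$$|P(1)|^2e^{2\psi(1)}\le e^{3+30M^3/n^2}\kappa^M\,Nv_n(f). \tag{12}$$

**An upper bound for $v_m$.** We discretize $\sigma$ at its quantiles. Let $\tau$ be half the image of $\sigma$ under $e^{i\theta}\mapsto\sin^2(\theta/2)$. Choose $0=s_0<\dots<s_k=1$ so that each $I_j=[s_{j-1},s_j]$ has $\tau$-mass one. With $x(z)=-(1-z)^2/(4z)$, define
$$\chi(z)=\prod_{j=1}^{k-1}z\{1-x(z)/s_j\}.$$
This is a real polynomial of degree $2k-2$ with $\chi(1)=1$. For $\xi=e^{i\theta}$ and $s=\sin^2(\theta/2)$,
$$z\{1-x(z)/s\}=\frac{(z-\xi)(z-\bar\xi)}{|1-\xi|^2}. \tag{13}$$

Fix $z$ with $|z|=1-1/n$, and let $h(s)$ be the logarithm of the modulus of (13). Then $\int h\,d\tau=U_\sigma(z)-U_\sigma(1)$. Moreover $h\ge-2\log(1+n|1-z|)$, because $|1-\xi|/|z-\xi|\le1+n|1-z|$.

The function $e^{h(s)}$ is convex in $1/s$ and tends to infinity as $s\downarrow0$. So $h$ decreases to a minimum, attained in some $I_i$, and increases afterwards. Therefore $h(s_j)\le\int_{I_j}h\,d\tau$ for $j<i$, and $h(s_{j-1})\le\int_{I_j}h\,d\tau$ for $j>i$. Summing these inequalities,
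$$\log|\chi(z)|\le U_\sigma(z)-U_\sigma(1)+2\log(1+n|1-z|).$$
Add $\log|P(z)|$ and use $\psi(z)\ge0$ to obtain
$$|P(z)\chi(z)|\le|P(1)|e^{\psi(1)}(1+n|1-z|)^2 .$$

The polynomial $\varphi_*=\chi D_\ell^3$ has degree less than $m$, and $\varphi_*(1)=1$. In the disc, $|D_\ell(z)|\le3/(1+\ell|1-z|)$. For $z=(1-1/n)e^{i\theta}$ with $|\theta|\le\pi$, we have $|1-z|\ge|\theta|/2$, and so
$$|P(z)\varphi_*(z)|\le\frac{27(n/\ell)^2\,|P(1)|e^{\psi(1)}}{1+\ell|\theta|/2}.$$
Since $\deg(P\varphi_*)\le n$, its mean square on $\mathbb T$ is at most $(1-1/n)^{-2n}\le16$ times its mean square on this smaller circle. Hence
$$v_m(f)\le C\,(n/\ell)^5\,n^{-1}|P(1)|^2e^{2\psi(1)} .$$
Together with (11) and (12), this proves the first assertion.

**Sharpness.** Let $f$ be the density (3), and take $p\ge\kappa^{2M}$. Lemma A.1 and Proposition 2.1(iii) give
$$c\sqrt p\,\kappa^M/(NM^4)\le r(\mathcal C(fI_p))\le C\sqrt p\,v_m(f).$$
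Proposition 2.2(a) completes the proof. The same exponential constant governs the conditioning of the half-band prolate matrix [13], which suggested the placement of zeros in (3). ∎

### A.5. Proof of Theorem 3.2

For a diagonalizable envelope,
$$V_k=B\operatorname{diag}(v_k(f_1),\dots,v_k(f_p))B' .$$
Theorem 3.3 gives $V_m\preceq CM^5e^{30M^3/n^2}\kappa^MV_n$. The Frobenius norm is monotone on positive semidefinite matrices, so the upper bound follows from Proposition 2.1.

For $M=1$ the lower bound follows from $\mathcal R\ge1$. Otherwise, let $M'$ be the largest even integer not exceeding $M_*$, and take $f$ from (3) with order $M'$. Lemma A.1, Proposition 2.1(i) and Proposition 2.2(a) give
$$\mathcal R(fI_p)\ge c\,(M')^{-5}\min\{\sqrt p,\kappa^{M'}\}.$$
Finally, $\kappa^{M'}\ge\kappa^{-2}\kappa^{M_*}\ge\kappa^{-2}\min\{\sqrt p,\kappa^M\}$. ∎

## References

[1] Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2, 1095–1107.

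[2] Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. *J. Multivariate Anal.* 153, 136–155. arXiv:1411.3390.

[3] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

[4] Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

[5] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

[6] Cho, S., Lim, J., Ayyala, D. N., Park, J. and Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.

[7] Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

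[8] Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

[9] Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

[10] Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16, 37–71.

[11] Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

[12] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

[13] Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell System Tech. J.* 57, 1371–1430.

[14] Stein, E. M. and Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8, 263–284.

[15] Vitale, R. A. (1973). An asymptotically efficient estimate in time series analysis. *Quart. Appl. Math.* 30, 421–440.

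[16] Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

[17] Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* 35, 171–201.
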